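# A SQUARE ROOT THRESHOLD FOR FEATURE SELECTION BY DELETED ESTIMATES WITH NEAREST NEIGHBOR AND WINDOW RULES

Claude

*Autonomous unpublished manuscript*

*Suppose that $n$ observations from two classes are used to compare $N$ prescribed rules by their deleted (leave-one-out) error estimates. For nearest neighbor and window rules, with any number of neighbors, radius, metric and distribution, we show that with high probability no estimate falls below the corresponding probability of error by more than $(\log N/n)^{1/3}+(\log N)/n^{1/2}$, up to a power of $\log n$. For kernels with values in $\{0,\dots,p-1\}$ the second term becomes $((\log N)^p/n)^{1/2}$. For every $p\ge2$ there are kernel rules and distributions which attain the bound, again up to a power of $\log n$, once $\log N\ge(\log n)^4$. In particular, a search through all subsets of $m$ features does not understate the Bayes risk asymptotically if $m\le n^\gamma$ with $\gamma<\frac12$. With $m=n^{1/2+o(1)}$ there are distributions, depending on $n$, for which the same search, with a Euclidean window or a suitably large number of neighbors, returns an estimate near $0$ although the Bayes risk is near $\frac12$.*

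Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent and identically distributed, where $X$ is an observation and $\theta\in\{0,1\}$ is its label. Write $Y_j=2\theta_j-1$. A rule $\delta$ is a measurable function which guesses the label of a point from a finite, unordered collection of labeled observations. Let $L_n$ be the conditional probability, given the $n$ observations, that $\delta$ misclassifies $X$. It is at least the Bayes risk $R^*$. Let $S_n$ be the number of $j$ for which $\delta$ misclassifies $X_j$ from the other $n-1$ observations. Then $S_n/n$ is the deleted estimate of Cover [4], and $E(S_n/n)=EL_{n-1}$.

Wagner [16] proved that $S_n/n$ converges to the asymptotic risk of any sequence of symmetric rules whose decisions are seldom changed by one more observation. One of his purposes was to choose among reductions of raw data, such as an X-ray, to a vector, the best reduction being the one with the least Bayes risk. His theorem permits a fixed number of comparisons. But $m$ measurements already offer $2^m$ reductions, and the smallest of that many estimates may be small by accident. We ask how many reductions can be compared before this happens.

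With $n$ additional test observations, Hoeffding's inequality allows $N$ comparisons whenever $\log N=o(n)$. Much less has been available for deleted estimates. Rogers and Wagner [14] bound the mean square error by a multiple of $k/n$ for the $k$-nearest neighbor rule, and Devroye and Wagner [8] bound it by a multiple of $n^{-1/2}$ for window rules. Recent mean square results are in [10] and [11]. For windows, Chebyshev's inequality then allows only $N=o(n^{1/2})$. The exponential inequalities of Devroye and Wagner [7] and of Celisse and Mary-Huard [3] deteriorate with $k$ and with the dimension; see also [6, Chapter 24]. Azadkia [1] treats the choice of $k$ for squared error loss in a fixed dimension.

No two-sided exponential inequality can hold for all of these rules. If the window contains every observation, $n$ is even and the labels are fair coin tosses, then $S_n=n$ with probability of order $n^{-1/2}$. That error is pessimistic, however, and it is optimistic errors which mislead a search. We determine their worst-case size up to logarithmic factors.

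Fix an integer $p\ge2$. Call $\delta$ a *$p$-level vote* if it has the following property. Given a point $x$, a label $y$ and the observations labeled $1-y$, there are a function $w$ with values in $\{0,\dots,p-1\}$ and a threshold $\kappa\in[-\infty,\infty]$ such that, whatever the observations labeled $y$ may be,

$$\delta\text{ decides }y\text{ at }x\quad\text{if and only if}\quad\sum_{j:\,\theta_j=y}w(X_j)\ge\kappa. \tag{1}$$

A $p$-level vote applied to a reduction of $X$ is again a $p$-level vote. Throughout, $\ell=\log n$, and $c,C$ denote positive constants which depend at most on $p$ and may change from line to line.

**THEOREM 1.** *Let $\delta^1,\dots,\delta^N$ be $p$-level votes chosen before the data are seen. Let $n\ge3$ and $t\ge1$. For every distribution of $(X,\theta)$, with probability at least $1-e^{-t}$,*

$$\max_{\alpha\le N}\Big(L_n^\alpha-\frac{S_n^\alpha}{n}\Big)\le \ell^{\,C}\left\{\Big(\frac{t+\log N}{n}\Big)^{1/3}+\Big(\frac{(t+\log N)^p}{n}\Big)^{1/2}\right\}. \tag{2}$$

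Since $L_n^\alpha$ is at least the Bayes risk of the reduction used by $\delta^\alpha$, (2) limits the amount by which any of these Bayes risks is understated. Suppose in particular that $\log N\le n^\gamma$ with $\gamma<1/p$, and that $\min_\alpha EL^\alpha_{n-1}\to R^*$. The smallest deleted estimate then has mean at most $R^*+o(1)$. By (2) it converges in probability to $R^*$, and so does the probability of error of the rule it selects.

**EXAMPLE 1.** In any metric, let $a$ be the distance from $x$ to the $\lceil k/2\rceil$th nearest observation labeled 1. Let $b$ be the distance to the $(\lfloor k/2\rfloor+1)$th nearest labeled 0, a missing observation being at distance $\infty$. The $k$-nearest neighbor rule decides 1 when $a\le b$. Given the observations of one class, this is a condition on how many observations of the other class lie in a fixed ball. Thus (1) holds with $p=2$ for every $k$. Random breaking of distance ties is covered by attaching a random number to each observation and ordering lexicographically.

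**EXAMPLE 2.** The kernel rule decides 1 when $\sum_jY_jK(x-X_j)\ge0$. It is a $p$-level vote if $K$ takes values in $\{0,\dots,p-1\}$. One such kernel is the staircase

$$K(x)=\#\{j:1\le j\le p-1,\ \|x\|_\infty\le2-j/p\}. \tag{3}$$

For $p=2$ this gives the window rule of [16] with radius $3/2$.

Both terms of (2) are needed.

**THEOREM 2.** *Let $n\ge C$ and $\log N\ge\ell^4$. There are a random vector $X$, independent of a fair label $\theta$, and $N$ blocks of its coordinates with the following property. If $\delta^\alpha$ is the rule with kernel (3) applied to block $\alpha$, then $L_n^\alpha=R^*=\frac12$ for all $\alpha$, while with probability at least $\frac12$,*

$$\min_{\alpha\le N}\frac{S_n^\alpha}{n}\le\frac12-c\min\left\{1,\ \Big(\frac{\log N}{n}\Big)^{1/3}+\Big(\frac{(\ell^{-1}\log N)^p}{n}\Big)^{1/2}\right\}. \tag{4}$$

For $p$-level votes the threshold is therefore $\log N=n^{1/p+o(1)}$. When $p=2$ it is already reached by an ordinary search over subsets of features.

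**THEOREM 3.** *Let $q=q_n$ be integers with $1\le q\le n^{1/2}$. For large $n$ there are $m\le C(qn)^{1/2}\ell^4$, an integer $k\sim n/q$, and a distribution on $R^m\times\{0,1\}$ whose Bayes risk tends to $\frac12$, such that*

$$\min_{\alpha\subset\{1,\dots,m\}}S_n^\alpha/n\to0\quad\text{in probability}.$$

*Here $\delta^\alpha$ is the Euclidean $k$-nearest neighbor rule on the coordinates in $\alpha$. The same holds for the Euclidean window of radius 1.*

Taking $q=\lceil\ell\rceil$ gives $m=n^{1/2+o(1)}$, with $k\to\infty$ and $k/n\to0$. In the other direction, Theorem 1 with $N=n2^m$ covers all subsets, all $k<n$ and the unit window when $m\le n^\gamma$, $\gamma<\frac12$. A guarantee for all distributions and all $k$ thus requires about $m^2$ observations, where a test sample requires about $m$. The distributions in Theorems 2 and 3 are discrete and vary with $n$. We make no claim of sharpness for a fixed dimension or for small $k$.

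**PROOF OF THEOREM 1.** The theorem follows from an inequality for random signs. Let $\xi$ be uniform on $\{-1,1\}^n$. Let $w_1,\dots,w_n\in\{0,\dots,p-1\}^n$ satisfy $w_i(i)=0$, and let each $c_i$ be an integer plus $\frac12$. For $I\subset\{1,\dots,n\}$ put

$$V_i=\langle w_i,\xi\rangle-c_i,\qquad \tau_i=|V_i|\ge\tfrac12,\qquad f_i=1_{[V_i>0]},\qquad T_I=\sum_{i\in I}\xi_if_i .$$

With $\psi(\nu,t)=t^{1/3}\nu^{2/3}+t^{p/2}\nu^{1/2}$, we shall prove that

$$P[T_I>\ell^{\,C}\psi(|I|,t)]\le e^{-t},\qquad t\ge1,\ n\ge3. \tag{5}$$

Assume (5) for the moment. Take $2n$ observations and $2n$ independent signs, and use the observations with $\xi_i=1$ for training. Let $f_i^\alpha=1$ if $\delta^\alpha$ classifies $X_i$ correctly from the training observations other than the $i$th, and let $f_i^\alpha=0$ otherwise. Condition on all the observations and on the signs of those labeled $1-y$. By (1), the $f_i^\alpha$ with $\theta_i=y$ have the form above, after padding with unused signs. Applying (5) to each class and each rule gives

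$$\max_\alpha\sum_{i\le2n}\xi_if_i^\alpha\le2(\log2n)^C\psi(2n,t')$$

except with probability $2Ne^{-t'}$.

Now condition on $\sum\xi_i=0$, an event of probability at least $1/(2n+1)$. The two halves become independent samples of size $n$. The sum above equals $G^\alpha-S_n^\alpha$, where $G^\alpha$ counts the errors on the second half. The $\alpha$ attaining the maximum in (2) depends only on the training half. For this $\alpha$, Hoeffding's inequality gives $G^\alpha/n\ge L_n^\alpha-(t'/n)^{1/2}$ except with probability $e^{-2t'}$. Taking $t'=t+\log N+\log(8n+4)$ proves (2).

It remains to prove (5). We first show that many votes can be close only if their weight vectors lie near a space of small dimension. That space assigns a value to the missing weight $w_i(i)$, and for most $i$ the value is essentially nonnegative. Restoring a nonnegative weight can only increase $\xi_if_i$, and the restored votes have short descriptions, to which a union bound applies. Three devices are borrowed. The random blocks come from Peres [12], the polynomial in Lemma 4 from the absolute bound of Delsarte, Goethals and Seidel [5], and the telescoping by repeated halving from Bousquet, Klochkov and Zhivotovskiy [2].

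We may suppose that $n$ exceeds a constant depending on $p$, since smaller $n$ are covered by increasing $C$. Write $a\lesssim b$ for $a\le\ell^Cb$. A subscript $D$ on a norm or inner product restricts it to the coordinates in $D$. Let $H_A$ be the span of $\{w_j:j\in A\}$, and put

$$d(v;A,D)=\min_{u\in H_A}|v-u|_D .$$

This increases with $D$ and decreases with $A$. Let $D_s$ be a random set containing each coordinate independently with probability $s$. The symbols $P_D,E_D$ refer to such sets, with $\xi$ held fixed.

We use two published inequalities. First, if $\zeta_1,\dots,\zeta_q$ are independent and $\tilde\zeta_b$ is the difference of two independent copies of $\zeta_b$, then for all real $x$ and all $u>0$ (Esseen [9]),

$$P\Big[\Big|\sum_b\zeta_b-x\Big|\le u\Big]\le C\Big(\sum_bE\min\{1,\tilde\zeta_b^2/u^2\}\Big)^{-1/2}. \tag{6}$$

Second, if $\zeta$ is a vector of independent fair signs and $\Gamma$ is an orthogonal projection of rank $\mu$, then for every vector $x$ (Rudelson and Vershynin [15]),

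$$P[\,|\Gamma\zeta-x|<\tfrac12\mu^{1/2}]\le2e^{-c\mu}. \tag{7}$$

**LEMMA 1.** *Let $M$ have at most $n$ rows, $d$ columns, and exactly $\mu$ singular values which are at least 1. Let $F\subset\{-1,1\}^d$ have at least $e^{-h}2^d$ elements, where $h\ge1$. If $z$ is the difference of two independent uniform points of $F$, then*

$$\mu\le C\Big(h+\ell\,E\sum_i\min\{1,(Mz)_i^2\}\Big).$$

**PROOF.** Let $\zeta$ be uniform on the whole cube. The singular value decomposition and (7) give $E\exp(-|M\zeta-x|^2)\le3e^{-c\mu}$ for every $x$. Deleting a row lowers $\mu$ by at most one, and $\exp(-2\ell\min\{1,a^2\})\le n^{-2}+e^{-a^2}$. Expanding the product over the rows, with $S$ ranging over sets of rows, gives

$$E\exp\Big(-2\ell\sum_i\min\{1,(M\zeta-x)_i^2\}\Big)\le\sum_Sn^{-2|S|}\,3e^{-c(\mu-|S|)}\le6e^{-c\mu}.$$

Conditioning on $\zeta\in F$ multiplies the bound by at most $e^h$. Put $x=M\zeta'$, average over $\zeta'\in F$, and apply Jensen's inequality. ∎

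**LEMMA 2.** *Fix $I$ and positive integers $t$ and $q\le n$. Except with probability $20e^{-t}$, there is a set $A=A(\xi)$ with $|A|\lesssim t$ such that the number of $i\in I$ satisfying*

$$P_D[d(w_i;A,D_{1/q})>2\tau_i]>\tfrac12 \tag{8}$$

*is $\lesssim|I|q^{-1/2}$.*

**PROOF.** First fix a partition of the coordinates into blocks $B_1,\dots,B_q$. For a finite sequence $J$ in $I$, let $\mathscr F_J$ be generated by the sums $\langle w_j,\xi\rangle_{B_b}$ with $j\in J$ and $b\le q$. Given $\mathscr F_J$, the restrictions of $\xi$ to the blocks are independent, each uniform on some set $F_{J,b}$. Let $z_b$ be the difference of two further independent uniform points of $F_{J,b}$, and define

$$G_{J,i}(u)=q^{-1}\sum_bE_z\min\{1,\langle w_i,z_b\rangle_{B_b}^2/u^2\},\qquad u>0.$$

This function is $\mathscr F_J$-measurable, continuous and nonincreasing, and it tends to 0 as $u\to\infty$. Call $i$ *loose* for $J$ if $G_{J,i}(\tau_i)\ge\ell^{-3}$. Applying (6) at the largest $u$ with $G_{J,i}(u)\ge\ell^{-3}$, if there is one, gives

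$$P[i\text{ is loose for }J\mid\mathscr F_J]\le\beta:=C\ell^{3/2}q^{-1/2}.$$

Whether $i$ is loose for $J$ is determined by $\mathscr F_{(J,i)}$. Hence the expected number of sequences of length $t$ in which every term is loose for its predecessors is at most $(\beta|I|)^t$. If every $J$ of length less than $t$ had more than $e\beta|I|$ loose indices, there would be more than $(e\beta|I|)^t$ such sequences. So, except with probability $e^{-t}$, some $J$ of length less than $t$ has at most $e\beta|I|$ loose indices.

There are at most $n^t$ sequences of length less than $t$, and a block sum has at most $3pn$ values. Put $h=5t\ell$. The probability that one of the corresponding sets $F_{J,b}$ fills less than a fraction $e^{-h}$ of its cube is at most $n^{t+1}(3pn)^te^{-h}\le e^{-t}$. Call the partition *regular* for $\xi$ if neither exception occurs, and in that case fix a $J$ as above.

Now assign the coordinates to blocks independently and uniformly. By Fubini's theorem and Markov's inequality, outside a set of $\xi$ of probability $20e^{-t}$ the partition is regular with probability at least $0.9$. Fix such a $\xi$, and put $r=\lceil t\ell^3\rceil$.

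Suppose that for every $A\subset I$ with $|A|<r$, more than $10e\beta|I|$ indices satisfy (8). Choose $i_1,\dots,i_r$ in turn, independently of the partition, with $i_j$ uniform among the indices satisfying (8) for $A=\{i_1,\dots,i_{j-1}\}$. These indices are distinct. Choose $b$ uniformly and independently, so that $B_b$ has the distribution of $D_{1/q}$. Say that step $j$ succeeds if the partition is regular, $i_j$ is not loose for $J$, and

$$d(w_{i_j};\{i_1,\dots,i_{j-1}\},B_b)>2\tau_{i_j}.$$

Each step succeeds with probability at least $0.5-0.1-0.1$, so the number $\sigma$ of successes has $E\sigma\ge0.3r$.

For a regular partition, let $M_b$ have as its rows the restrictions to $B_b$ of $w_i/\tau_i$, for the chosen $i$ which are not loose. Let $\mu_b$ count its singular values which are at least 1. Lemma 1 gives

$$q^{-1}\sum_b\mu_b\le C(h+\ell^{-2}r).$$

By Gram–Schmidt orthogonalization, the singular values of the submatrix of successful rows have product at least $2^\sigma$. None exceeds $2pn$, and at most $\mu_b$ of them are as large as 1. Thus $\sigma\le C\ell\mu_b$, and

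$$0.3r\le Ct\ell^2+Cr/\ell,$$

which is false for large $n$. Hence some $A$ with $|A|<r$ has at most $10e\beta|I|$ indices satisfying (8). ∎

**LEMMA 3.** *Fix $I$ and a positive integer $t$. Except with probability $20ne^{-t}$, there is a set $A=A(\xi)$ with $|A|\lesssim t$ such that, for all integers $j$ with $1\le2^j\le n$,*

$$\sum_{i\in I}P_D[d(w_i;A,D_{2^{-j}})>\tau_i/\ell]\lesssim|I|2^{-j/2}. \tag{9}$$

**PROOF.** Let $A$ be the union of the sets given by Lemma 2 for the powers of two $q\le n$. Suppose that (8) fails for $i$ at $q=2^a$, where $a\le j$, and let $\pi$ be the $i$th term of (9).

Take $2^{j-a}$ independent copies of $D_{2^{-j}}$. Their union is a set $D_s$ with $s\le2^{-a}$. The probability that some coordinate lies in more than $\ell$ of the copies is at most $n/\lceil\ell\rceil!\le\frac14$. So with probability at least $\frac14$ the squares of the distances $d(w_i;A,\cdot)$ for the copies sum to at most $4\ell\tau_i^2$, and then at most $4\ell^3$ of these distances exceed $\tau_i/\ell$. The number which do is binomial with mean $2^{j-a}\pi$. Chebyshev's inequality therefore gives $\pi\le8\ell^32^{a-j}$.

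By Lemma 2, the number of $i$ for which $a$ is the least such exponent is $\lesssim|I|2^{-a/2}$. The number with no such exponent $a\le j$ is $\lesssim|I|2^{-j/2}$. Summing over $a$ proves (9). ∎

The next lemma is the source of the exponent $p$. Let $Q_A$ be the span of the coordinatewise products of between one and $p$ vectors $w_j$, $j\in A$, with repetitions allowed. Call $i\in D$ *heavy* in $D$ if some $v\in Q_A$ has $v(i)\ne0$ and $|v|_{D\setminus i}\le(3p)^p|v(i)|$. It is then heavy in every subset of $D$ which contains it. Let $e_i$ be the $i$th coordinate vector.

**LEMMA 4.** *At most $C|A|^p$ elements of $D$ are heavy in $D$. If $i\in D$ is not heavy, then $d(e_i;A,D)\ge\frac12$ and*

$$\min_{x\in\{0,\dots,p-1\}}d(w_i+xe_i;A,D)\le2\,d(w_i;A,D\setminus i). \tag{10}$$

**PROOF.** The orthogonal projection onto the restriction of $Q_A$ to $D$ has trace at most $p|A|^p$. Its diagonal entry at a heavy index is at least $(1+(3p)^{2p})^{-1}$. This proves the first assertion. A vector $u\in H_A$ with $|e_i-u|_D<\frac12$ would make $i$ heavy, which proves the second.

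Let $u\in H_A$ attain $\sigma=d(w_i;A,D\setminus i)$, and let $\Delta$ be the distance from $u(i)$ to $\{0,\dots,p-1\}$. The vector $v=u(u-1)\cdots(u-p+1)$, formed coordinatewise, belongs to $Q_A$. Since the polynomial vanishes at every entry of $w_i$,

$$|v|_{D\setminus i}\le p^{p-1}\sigma(1+\sigma)^{p-1}.$$

One factor of $v(i)$ has modulus $\Delta$, and each of the others has modulus at least $\max\{\Delta,\frac12\}\ge(1+\Delta)/3$. Hence

$$|v(i)|\ge3^{1-p}\Delta(1+\Delta)^{p-1}.$$

If $\Delta>\sigma$, then $i$ would be heavy. So $\Delta\le\sigma$, and (10) follows because $w_i(i)=0$. ∎

**LEMMA 5.** *There is $L=\ell^C$ with the following property. Let $|I|=\nu\ge1$, $t\ge1$ and $1/n\le s\le1$. There is a nonrandom family of at most $e^{Lt}$ subsets of $I$, each of size at most $Lt^p/s$, such that with probability at least $1-\frac12e^{-t}$ one of them, $U$, satisfies*

$$T_{I\setminus U}\le L\{\nu s^{1/2}+(t\nu)^{1/2}s^{-1/4}\}. \tag{11}$$

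**PROOF.** Rounding $s$ upward, we may assume that $s=2^{-j_*}$ for an integer $j_*$. Apply Lemma 3 with $t_1=\lceil t+6\ell\rceil$. Let $r$ be a nonrandom integer bound for $|A|$ with $t_1\le r\lesssim t$.

For each set $A$ of size at most $r$ put

$$U_A=\{i\in I:P_D[i\text{ is heavy in }D_s\cup i]>1/n\}.$$

These sets, of which there are at most $(n+1)^r$, form the family. Let $a=\lceil\log_2n\rceil$. The set $D_s$ can be made to contain $a$ independent copies of $D_{s/a}$. Therefore each $i\in U_A$ is heavy in $D_{s/a}\cup i$ with probability greater than $\frac12$. The expected number of heavy elements of $D_{s/a}$ is then at least $s|U_A|/(2a)$, and Lemma 4 gives $|U_A|\lesssim t^p/s$.

We next construct a guess at the votes of the indices in a set $D$. Given $A$ and $i\in D$, let $x_i$ attain the minimum in (10), and call that minimum $\rho_i$. On $D$ write

$$w_i+x_ie_i=u_i+\rho_iv_i,\qquad u_i\in H_A,\quad|v_i|_D=1,$$

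with all choices depending only on $A$, $D$ and $i$. Put $\lambda=3\ell^{1/2}$ and start from $y=0$. While some $i\in D$ has $|\langle v_i,\xi-y\rangle_D|>\lambda$, take the first such $i$ and add $\pm\lambda v_i$ to $y$, with the sign of that inner product. Stop in any case after $r$ steps.

Each step increases $\Phi(y)=\langle y,\xi\rangle_D-\frac12|y|_D^2$ by more than $\lambda^2/2$, and $Ee^{\Phi(y)}\le1$ for each fixed $y$. So, for fixed $D$, the probability that $r$ steps are taken for some $A$ is at most

$$(n+1)^r(2n)^re^{-r\lambda^2/2}\le e^{-t_1}. \tag{12}$$

Let $g_i^D$ be the indicator that

$$\langle w_i,\xi\rangle_{D^c}-c_i+\langle u_i,\xi\rangle_D+\rho_i\langle v_i,y\rangle_D>0. \tag{13}$$

The vector $g^D$ is determined by $D$, the signs outside $D$, and a *description* consisting of $A$, the sums $\langle w_j,\xi\rangle_D$ for $j\in A$, and the list of steps. There are at most $n^{4r}$ descriptions.

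Call $i\in D$ *good* in $D$ if it is not heavy there and $d(w_i;A,D\setminus i)\le\tau_i/\ell$. Suppose that $i$ is good and that fewer than $r$ steps were taken. By (10), $\rho_i\le2\tau_i/\ell$. The left side of (13) then differs from $V_i+x_i\xi_i$ by at most $\lambda\rho_i<\tau_i/(2p)$, whereas

$$|V_i+x_i\xi_i|\ge\max\{\tfrac12,\tau_i-p+1\}\ge\tau_i/(2p).$$

Thus $g_i^D=1_{[V_i+x_i\xi_i>0]}$. Since $x_i\ge0$, it follows that

$$\xi_if_i\le\xi_ig_i^D. \tag{14}$$

If the same suppositions also hold for a subset $D'$ of $D$, then

$$g_i^D=g_i^{D'}. \tag{15}$$

This is clear when the two values of $x_i$ agree. When they differ, subtraction gives $d(e_i;A,D')\le4\tau_i/\ell$. Lemma 4 then gives $\tau_i\ge\ell/8>p$, so both sides of (15) equal $f_i$.

Now take $A=A(\xi)$ from Lemma 3, and let $I'=I\setminus U_A$. Let $D^0=\{1,\dots,n\}$. For $1\le j\le j_*$ obtain $D^j$ from $D^{j-1}$ by keeping each element with probability $\frac12$, independently of everything else. Write $g^j=g^{D^j}$ and $g^{-1}=0$. Let $b_j$ count the elements of $I'\cap D^j$ which are not good in $D^j$. By (9) and the definition of $U_A$,

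$$E_Db_j\lesssim2^{-j}(\nu2^{-j/2}+\nu/n)\lesssim\nu2^{-3j/2}. \tag{16}$$

Since $g^{j-1}$ depends only on $\xi$ and $D^{j-1}$, we have the identity

$$T_{I'}=E_D\Big\{2^{j_*}\sum_{i\in I'\cap D^{j_*}}\xi_i(f_i-g_i^{j_*})+\sum_{j=0}^{j_*}2^j\sum_{i\in I'\cap D^j}\xi_i(g_i^j-g_i^{j-1})\Big\}. \tag{17}$$

Fix the sets $D^0,\dots,D^{j_*}$ and the signs outside $D^j$. The coefficients of the $\xi_i$, $i\in D^j$, in the $j$th inner sum are determined by two descriptions, so they form one of at most $n^{8r}$ vectors $v$. By Hoeffding's inequality, except with probability $e^{-t_1}$ all of these vectors satisfy

$$\langle v,\xi\rangle_{D^j}\le\{2(8r\ell+t_1)\}^{1/2}|v|. \tag{18}$$

For fixed sets, the exceptions in (12) and (18) at all levels have total probability at most $2ne^{-t_1}$. Hence, outside a set of $\xi$ of probability $2n^4e^{-t_1}$, they have $P_D$-probability at most $n^{-3}$. The quantity in braces in (17) is at most $n^3$, so the exceptions contribute at most 1.

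When no exception occurs, (14) bounds the first term in braces by $2^{j_*}b_{j_*}$. By (15), the coefficient vector at level $j\ge1$ has $|v|^2\le b_j+b_{j-1}$, and at level 0 it has $|v|^2\le\nu$. Thus (16), (18) and Jensen's inequality give

$$T_{I'}\lesssim\nu2^{-j_*/2}+\sum_{j=0}^{j_*}(t\nu)^{1/2}2^{j/4},$$

which is (11). The excluded values of $\xi$ have probability at most $(20n+2n^4)e^{-t_1}\le\frac12e^{-t}$. ∎

We can now prove (5). Put $\Lambda=4L(3L)^p$ and $\Lambda_1=2L\Lambda^{1/2}$. With $n$ fixed, we show by induction on $\nu=|I|$ that $P[T_I>\Lambda_1\psi(\nu,t)]\le e^{-t}$ for all $t\ge1$. This is trivial if $\nu\le\Lambda t^p$, because then $T_I\le\nu\le\Lambda^{1/2}\psi(\nu,t)$. Otherwise apply Lemma 5 with

$$s=\max\{(t/\nu)^{2/3},\ \Lambda t^p/\nu\}\in[1/n,1].$$

The right side of (11) is at most $\frac12\Lambda_1\psi(\nu,t)$. Every $U$ in the family has $|U|\le\nu/(4(3L)^p)$, so $\psi(|U|,3Lt)\le\frac12\psi(\nu,t)$. By the induction hypothesis with $3Lt$ in place of $t$, all these sets satisfy $T_U\le\frac12\Lambda_1\psi(\nu,t)$, except with probability $e^{Lt}e^{-3Lt}\le\frac12e^{-t}$. Since $T_I=T_{I\setminus U}+T_U$, the induction is complete. This proves (5) and Theorem 1. ∎

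**PROOF OF THEOREM 2.** Let $n'=2\lfloor n/4\rfloor$. Consider first $n'$ observations with fair labels and with independent *types*, uniform on a finite set. An observation of type $a'$ votes on one of type $a$ with a symmetric weight $W(a,a')\in\{0,\dots,p-1\}$. Let $Z_a$ be the sum of the $Y_j$ of type $a$. Let $T$ be the number of correct deleted decisions minus the number of incorrect ones. We give two choices of $W$, each with a number $u$ for which

$$P\Big[T\ge u,\ \Big|\sum_jY_j\Big|\le2n^{1/2}\Big]\ge\tfrac14N^{-1/3}. \tag{19}$$

For the first, suppose that $\log N\le n^{1/2}$. Take $M=\lceil c_1(\log N)^{2/3}n^{1/3}\rceil$ types and $W(a,a')=1_{[a=a']}$. With probability at least $\frac12$ every type occurs at least $n'/(2M)$ times. Given such types, the probability that $|Z_a|\ge2$ for all $a$ is at least

$$\{1-C(M/n)^{1/2}\}^M\ge N^{-1/3}$$

if the constant $c_1$ is small. On this event $T=\sum_a|Z_a|$. Conditionally on it, the $Z_a$ are independent and symmetric, with $E|Z_a|\ge c(n/M)^{1/2}$ and $\sum_aEZ_a^2\le2n'\le n$. Chebyshev's inequality, applied to $\sum|Z_a|$ and to $\sum Z_a$, gives (19) with $u=c(\log N)^{1/3}n^{2/3}$.

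For the second, let $r=\lfloor\min\{n^{1/p},\log N/(4p\ell)\}\rfloor$, so that $r\ge\ell^2$. The types are the words $a\in\{1,\dots,r\}^p$. With $d_H$ denoting Hamming distance, put

$$W(a,a')=d_H(a,a')-1+1_{[a=a']}.$$

Since $W(a,a)=0$, the deleted vote on an observation of type $a$ is

$$Z_a+(p-1)\sum_jY_j-\sum_{h=1}^p\ \sum_{a':\,a'_h=a_h}Z_{a'}.$$

Suppose that all $pr$ sums $\sum_{a':a'_h=b}Z_{a'}$ vanish. Then $\sum Y_j=0$, the vote is $Z_a$, and again $T=\sum_a|Z_a|$.

The vector of these $pr$ sums is the sum of two independent, identically distributed, symmetric vectors, one from each half of the sample. Each takes at most $(n+1)^{pr}$ values. By the Cauchy–Schwarz inequality their sum vanishes with probability at least $(n+1)^{-pr}\ge N^{-1/3}$.

Also $EZ_a^2=v:=n'/r^p\ge\frac13$ and $EZ_a^4\le v+3v^2\le6v^2$, so $E\sum|Z_a|\ge c(nr^p)^{1/2}$. Changing one observation changes $\sum|Z_a|$ by at most 2. By the bounded difference inequality, this sum is less than half its mean with probability at most $e^{-cr^p}\le\frac12(n+1)^{-pr}$. Hence (19) holds with $u=c(nr^p)^{1/2}$.

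Use whichever choice has the larger $u$. When $\log N>n^{1/2}$ the second term of the sum in (4) exceeds the first. So in every case $u/n$ is at least a constant times the minimum in (4). Moreover $u\ge8n^{1/2}$ for large $n$.

Add an *idle* type, of probability $\frac12$, which has weight 0 with every type including itself. Give each observation an independent name, uniform on $\{1,\dots,n^2\}$. Put distinct (type, name) pairs at distance $2-W/p$. These distances lie in $(1,2]$, so they form a metric. Sending each pair to its vector of distances is an isometry into the maximum norm, under which (3) reproduces $W$. Let $X$ consist of $N$ independent copies of this random vector, independent of $\theta$.

With probability at least $\frac34$ the $n$ labels satisfy $|\sum Y_j|\le2n^{1/2}$. Fix such labels and consider one block. The numbers of non-idle observations in the two classes are independent binomials. They take any prescribed values with sum $n'$ and difference at most $2n^{1/2}$ in modulus with probability at least $c/n$. Independently, the names are distinct with probability at least $\frac12$. Thus, with conditional probability at least $cn^{-1}N^{-1/3}\ge N^{-1/2}$, the names are distinct and the non-idle observations realize the event in (19).

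The idle observations are then all classified as 1, and their $Y_j$ sum to at least $-4n^{1/2}$. Hence $n-2S_n^\alpha\ge u/2$. Given the labels the blocks are independent, so this happens in some block with conditional probability at least $1-\exp(-N^{1/2})$. This proves (4). ∎

**PROOF OF THEOREM 3.** We use the second construction above with $p=2$, and let the choice of features make the row and column sums vanish. Put $\nu=n/q\ge n^{1/2}$ and $r=\lceil\nu^{1/2}\ell\rceil$.

The distribution is carried by $q$ identical clusters of sites. A cluster has $r^2$ *main* sites, arranged in a square, and $2r+1$ *reserves*. One reserve belongs to each row, one belongs to each column, and one is free. Put $h=\nu^{1/2}\ell$ for the free reserve and $h=\nu^{1/4}\ell$ for the others. For each label $y$ and each integer $j\ge0$ with $2^j\le4h$, a reserve has $\lceil\ell^2\rceil$ sites of probability $2^j/n$ at which $\theta=y$. In all there are $O(qr\ell^3)$ reserve sites, of total probability $O(\nu^{-1/4}\ell^4)\to0$. The remaining probability is spread evenly over the main sites, where $\theta$ is a fair coin toss. The Bayes risk therefore tends to $\frac12$.

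Say that two sites of a cluster *conflict* if they belong to the same row or the same column. Each site has at most $d=3r$ conflicts. We place the sites of a cluster in $O(r\ell)$ dimensions so that two of them are more than unit distance apart exactly when they conflict. Representations of this kind are studied in [13]; a direct construction follows.

Color the sites in turn, choosing uniformly among those of $4d$ colors not already given to a conflicting site. If $a\ne b$ do not conflict, the color of $a$ appears on a site conflicting with $b$ with probability at most $\frac13$. A cluster has at most $n^2$ sites. So there are $g=\lceil4\ell\rceil$ such colorings with the property that, for every such pair, this fails in at least one of them.

Use one coordinate for each coloring and each color. Let $x_b$ equal 1 at the color of $b$, $-\varepsilon$ at the colors of the sites conflicting with $b$, and 0 elsewhere. As $\varepsilon\to0$,

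$$|x_a-x_b|^2=2g+4g\varepsilon+O(\varepsilon^2)\quad\text{if $a$ and $b$ conflict},$$

$$|x_a-x_b|^2\le2g+(4g-2)\varepsilon+O(\varepsilon^2)\quad\text{otherwise}.$$

A small $\varepsilon$ and a change of scale give the required placement.

Use these coordinates for every cluster, and add one more, equal to twice the number of the cluster. Finally give each reserve site a *switch*, a coordinate equal to 2 at that site and 0 at all others. Then $m=O(qr\ell^3)=O((qn)^{1/2}\ell^4)$. The subset $\alpha$ will contain every coordinate which is not a switch. Including a switch moves its site to distance at least 2 from all the others. Call the sites which have not been so moved, and the observations at them, *active*.

Let $\mu\sim\nu/2$ be the expected number of observations with a given label at the main sites of a cluster. Consider the following conditions, for each cluster and each label.

(a) The number of main observations in each row and column is within $\nu^{1/4}\ell$ of $\mu/r$, and the number in the cluster is within $\nu^{1/2}\ell$ of $\mu$.

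(b) In each reserve, for each $j$, at least two of the sites of probability $2^j/n$ receive more than $2^{j-1}$ and at most $2^j$ observations.

Each individual requirement fails with probability at most $e^{-c\ell^2}$. For (a) this is Bernstein's inequality. For (b), the chance that a site receives such a number is bounded below, even given the counts at previously examined sites, as long as those total at most $n^{3/4}$. That total is exceeded with probability at most $e^{-c\ell^2}$. There are only polynomially many requirements, so all hold with probability tending to 1.

By (b) and induction on $j$, the two sites at each of the levels $0,\dots,j$ hold at least $2^{j+1}$ observations altogether, and every integer up to their total is the count of some subcollection. A reserve can therefore be made to contribute any number, from 0 to $4h$, of active observations with each label.

By (a), we can set the switches so that every row and column, together with its reserve, has exactly $B=\lceil\mu/r+\nu^{1/4}\ell\rceil$ active observations with each label. Apart from its free reserve, a cluster with $M$ main observations of a label then has $2rB-M$ active observations of that label. The free reserve can raise this to exactly $B'=\lceil2rB-\mu+\nu^{1/2}\ell\rceil$. Let $\alpha$ be the resulting subset, and put $k=2B'-4B+1$. This $k$ is not random, and $k\sim\nu$.

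Suppose that $X_i$ is the only observation at its main site. Its cluster contains $2B'$ active observations, whose $Y_j$ sum to 0. Its row and column together contain $4B-1$ of them, including $X_i$ itself, and their $Y_j$ sum to $-Y_i$. So exactly $k$ other observations lie within unit distance of $X_i$, and their $Y_j$ sum to $Y_i$. Both the $k$-nearest neighbor rule and the unit window classify $X_i$ correctly after it has been deleted.

The expected number of observations which share a main site is at most $n\nu/r^2\le n/\ell^2$, and the expected number at reserve sites is $o(n)$. Hence $S_n^\alpha/n\to0$ in probability. ∎

## REFERENCES

[1] Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

[2] Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Proc. 33rd Conf. on Learning Theory*, 610–626.

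[3] Celisse, A. and Mary-Huard, T. (2018). Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *J. Mach. Learn. Res.* **19** (58) 1–54.

[4] Cover, T. (1969). Learning in pattern recognition. *Methodologies of Pattern Recognition*, ed. S. Watanabe. Academic Press, New York, 111–132.

[5] Delsarte, P., Goethals, J. M. and Seidel, J. J. (1977). Spherical codes and designs. *Geometriae Dedicata* **6** 363–388.

[6] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

[7] Devroye, L. and Wagner, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Information Theory* **IT-25** 202–207.

[8] Devroye, L. and Wagner, T. J. (1979). Distribution-free performance bounds for potential function rules. *IEEE Trans. Information Theory* **IT-25** 601–604.

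[9] Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **9** 290–308.

[10] Feldman, V., Kale, S., Raman, V., Talwar, K. and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

[11] Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

[12] Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

[13] Reiterman, J., Rödl, V. and Šiňajová, E. (1989). Geometrical embeddings of graphs. *Discrete Math.* **74** 291–319.

[14] Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* **6** 506–514.

[15] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18** (82) 1–9.

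[16] Wagner, T. J. (1973). Deleted estimates of the Bayes risk. *Ann. Statist.* **1** 359–362.
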